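# A short proof of the generalized bootstrap representation for minimizers of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the representation theorem of Bose and Chatterjee (2003) for the weighted bootstrap of convex $M_m$ estimators. As in their work, the kernel has a square integrable subgradient near the true parameter, and the Hessian of its expectation is positive definite there. The weights are non-negative, independent of the data and subject to second moment conditions. The projected form of the representation also needs a symmetric kernel. The proof uses no uniform convergence. It locates the minimizer by comparing the values of the criterion at two points of a fixed lattice.

*MSC:* primary 62G09; secondary 62G20; 62F12; 62F40

*Keywords:* Weighted bootstrap; Convexity; $M_m$ estimators; $U$-statistics; Asymptotic representation

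## 1. Introduction

Let $Z_1,Z_2,\ldots$ be i.i.d. observations, and let $f(a,z_1,\ldots,z_m)$ be a real measurable kernel that is convex in $a\in\mathbb R^d$. The parameter of interest is the minimizer $a_*$ of

$$Q(a)=Ef(a,Z_1,\ldots,Z_m). \tag{1.1}$$

Throughout, $s$ and $t$ range over the $N=\binom nm$ subsets of $\{1,\ldots,n\}$ of size $m$, and $Z_s=(Z_{i_1},\ldots,Z_{i_m})$ for $s=\{i_1<\cdots<i_m\}$. Given non-negative random weights $w_s$, which may depend on $n$, put

$$Q_n(a)=N^{-1}\sum_s f(a,Z_s),\qquad Q_{nB}(a)=N^{-1}\sum_s w_sf(a,Z_s). \tag{1.2}$$

The $M_m$ estimator $a_n$ and its generalized bootstrap version $a_{nB}$ are any measurable minimizers of $Q_n$ and $Q_{nB}$. Sample quantiles, $U$-statistics, the $L_1$ median and the Oja median all arise in this way. Suitable weights give the multinomial bootstrap, the Bayesian bootstrap and jackknife schemes.

Fix a measurable subgradient $g$ of $f$, so that for all $a,b,z$,

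$$f(b,z)-f(a,z)\geq (b-a)^{\mathrm T}g(a,z). \tag{1.3}$$

Write $H$ for the Hessian of $Q$ at $a_*$. The basic result for the estimator itself is the following.

**Theorem 1.1** (Haberman, 1989; Niemiro, 1992; Bose, 1998). *If conditions* (A1)–(A5) *of Section 2 hold, then*

$$n^{1/2}(a_n-a_*)=-n^{1/2}H^{-1}N^{-1}\sum_s g(a_*,Z_s)+o_P(1). \tag{1.4}$$

The main result of Bose and Chatterjee (2003) is the analogous representation of $a_{nB}-a_n$. Their proof expands the rescaled criterion at fixed points, and makes the expansion uniform on compact sets by a triangulation lemma of Niemiro (1992). It then traps the minimizer inside a small sphere and subtracts (1.4). Bose and Chatterjee (2018) give a textbook account of the subject.

The shortest earlier route known to us goes through the Basic Corollary of Hjort and Pollard (1993). The proof of that corollary has the same two geometric stages, namely uniform convergence and then a comparison over a sphere. The first stage is the convexity lemma. It is obtained either from Rockafellar (1970, Theorem 10.8) by diagonal subsequences (Andersen and Gill, 1982), or by bounding the function from both sides between grid points (Pollard, 1991). Recent work on convex $U$-estimation, such as Brunel (2025) and Cattaneo et al. (2025), continues to rest on these results.

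The purpose of this note is to remove the uniform convergence stage. We take a small lattice cube containing the proposed approximation and shrink it towards the actual minimizer. The shrunken cube still contains a lattice point, and the criterion is no larger there than at some vertex of the original cube. If the minimizer is far away, this contradicts the expansion at one of those two points. This argument is about as long as the sphere comparison alone, and it replaces both stages.

The probabilistic work reduces to one second moment bound, taken jointly over the data and the weights. Theorem 1.1 is not used, and is recovered along the way. Section 2 states the assumptions and the theorems, and the appendix contains the complete proof.

## 2. Bootstrap asymptotic representation

Our conditions on the kernel are the first five of Bose and Chatterjee (2003). Here $|\cdot|$ is the Euclidean norm.

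(A1) For every $z$, the map $a\mapsto f(a,z)$ is convex.

(A2) $E|f(a,Z_1,\ldots,Z_m)|<\infty$ for every $a$.

(A3) $Q$ has a unique minimizer $a_*$.

(A4) $g(a,Z_1,\ldots,Z_m)$ is square integrable for every $a$ near $a_*$.

(A5) $Q$ has a second derivative $H$ at $a_*$, which is positive definite.

The weights are always non-negative, and the array of weights is independent of the data. We write $P_B$ for probability given the data. The letters $k$ and $K$ denote positive constants that do not depend on $n$.

We begin with $m=1$. Suppose that $w_1,\ldots,w_n$ have mean one and common variance $\sigma_n^2$, and that

$$k\leq\sigma_n^2=o(n),\qquad \operatorname{corr}(w_i,w_j)\leq K/n\quad (i\neq j). \tag{2.1}$$

Put $W_i=(w_i-1)/\sigma_n$.

**Theorem 2.1.** *Let $m=1$. Under* (A1)–(A5) *and* (2.1),

$$\sigma_n^{-1}n^{1/2}(a_{nB}-a_n)=-n^{-1/2}H^{-1}\sum_{i=1}^nW_i\,g(a_*,Z_i)+r_{nB}, \tag{2.2}$$

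*where $P_B[|r_{nB}|>\varepsilon]=o_P(1)$ for each $\varepsilon>0$.*

For general $m$, suppose that $\xi_n^2=E(w_s-1)^2$ does not depend on $s$, and put $W_s=(w_s-1)/\xi_n$. The conditions on the weights become

$$k\leq\xi_n^2=o(n), \tag{2.3}$$

$$EW_sW_t\leq K/n\quad\text{whenever } s\cap t=\emptyset. \tag{2.4}$$

Define

$$S_{nB}=N^{-1}\sum_sW_s\,g(a_*,Z_s),\qquad f_i=\binom{n-1}{m-1}^{-1}\sum_{s\ni i}W_s,$$

and let $g_1(a_*,Z_1)=E[g(a_*,Z_1,\ldots,Z_m)\mid Z_1]$.

**Theorem 2.2.** *Let $m\geq1$. Under* (A1)–(A5), (2.3) *and* (2.4),

$$\xi_n^{-1}n^{1/2}(a_{nB}-a_n)=-n^{1/2}H^{-1}S_{nB}+r_{nB}. \tag{2.5}$$

*When $f$ is symmetric in $z_1,\ldots,z_m$, we also have*

$$\xi_n^{-1}n^{1/2}(a_{nB}-a_n)=-mn^{-1/2}\sum_{i=1}^nf_iH^{-1}g_1(a_*,Z_i)+R_{nB}. \tag{2.6}$$

*For each $\varepsilon>0$, both $P_B[|r_{nB}|>\varepsilon]$ and $P_B[|R_{nB}|>\varepsilon]$ are $o_P(1)$.*

Both theorems are proved in the appendix.

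**Remark 2.1.** These are Theorems 2.1 and 2.2 of Bose and Chatterjee (2003), with some hypotheses dropped. They assume either that $\xi_n^2/n$ decreases monotonically or that $g$ satisfies a mean square continuity condition, their (A6). We need neither, so the variants in their Remarks 2.2 and 2.3 are covered too. The weights need not be exchangeable or identically distributed, and no condition is placed on $EW_sW_t$ for distinct overlapping $s$ and $t$.

**Remark 2.2.** Symmetry of the kernel is the usual convention for $M_m$ estimators (Bose, 1998). Bose and Chatterjee (2003) use it tacitly when they treat the remainder of the projection as degenerate, and (2.6) is false without it. For example, take $f(a,z_1,z_2)=(a-z_2)^2/2$ with standard normal data. Let $w_{\{i,j\}}=1+(\eta_i+\eta_j)/2$, where the $\eta_i$ are independent fair signs. Then $g_1(a_*,\cdot)=0$, whereas $n^{1/2}S_{nB}$ has a $N(0,2/3)$ limit.

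Several ingredients of the proof come from earlier work. The statement of Lemma A.1 below is the Basic Corollary of Hjort and Pollard (1993), and their Lemma 2 also uses the segment that leads to the minimizer. A grid of cubes appears in the proof of the convexity lemma in Pollard (1991). Our contribution is to move a whole cube along that segment, so that no approximation between lattice points is needed. We have not seen this argument elsewhere. For $d=1$, direct arguments based on the order of the real line are known; see Ferger (2023).

Lemma A.2 is the overlap count of Hoeffding (1948), to whom the projection is also due. The monotone remainder argument is adapted from Niemiro (1992). Passing from joint to conditional probability is a standard device, used for instance by Cheng and Huang (2010).

Distributional consistency of the bootstrap requires, in addition, a central limit theorem for the sum in (2.2) or (2.6). Bose and Chatterjee (2003) take this from Praestgaard and Wellner (1993), under exchangeability and further conditions on the weights. We leave that step unchanged.

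## Appendix A. Proofs of theorems

We use two elementary lemmas. Write $\|x\|=(x^{\mathrm T}Hx)^{1/2}$, which is a norm by (A5).

**Lemma A.1.** *Let $F_n$ be random convex functions on $\mathbb R^d$ with measurable minimizers $u_n$, and let $b_n=O_P(1)$ be random vectors. Suppose that for each fixed $x$,*

$$e_n(x):=F_n(x)-\tfrac12\|x-b_n\|^2=o_P(1).$$

*Then $u_n-b_n=o_P(1)$.*

**Proof.** Fix $\varepsilon>0$. Choose $\delta>0$ so that $[0,2\delta]^d$ has $\|\cdot\|$-diameter at most $\varepsilon$, and let $L=\delta\mathbb Z^d$. Consider an outcome with $\|u_n-b_n\|\geq6\varepsilon$, and put $\lambda=3\varepsilon/\|u_n-b_n\|\leq1/2$.

Let $C$ be a translate of $[0,2\delta]^d$ that contains $b_n$ and has its vertices in $L$. Let $v$ be a vertex at which $F_n$ is largest. The set $(1-\lambda)C+\lambda u_n$ is a product of closed intervals of length at least $\delta$, so it contains a lattice point

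$$x=(1-\lambda)y+\lambda u_n\in L,\qquad y\in C.$$

Since $u_n$ is a minimizer and $y$ is a convex combination of the vertices of $C$, convexity gives

$$F_n(x)\leq F_n(y)\leq F_n(v).$$

On the other hand, $\|v-b_n\|\leq\varepsilon$, while $x-b_n=\lambda(u_n-b_n)+(1-\lambda)(y-b_n)$ has norm between $2\varepsilon$ and $4\varepsilon$. Hence $e_n(v)-e_n(x)\geq3\varepsilon^2/2$. So $|e_n|\geq 3\varepsilon^2/4$ at some lattice point within $4\varepsilon$ of $b_n$. It follows that for every $M$,

$$P[\|u_n-b_n\|\geq6\varepsilon]\leq P[\|b_n\|>M]+\sum_{p\in L,\ \|p\|\leq M+4\varepsilon}P[|e_n(p)|\geq3\varepsilon^2/4].$$

The sum runs over a fixed finite set. Let $n\to\infty$ and then $M\to\infty$. □

**Lemma A.2.** *Let $j\geq1$ and $\rho\geq0$. Let $Y_s$ be random vectors with $E|Y_s|^2\leq V$ for all $s$, and $EY_s^{\mathrm T}Y_t\leq\rho$ whenever $|s\cap t|<j$. Then*

$$E\Big|N^{-1}\sum_sY_s\Big|^2\leq\rho+(m^2/n)^jV.$$

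**Proof.** A given $s$ has at most $m^j$ subsets of size $j$, and each of them lies in a fraction at most $(m/n)^j$ of the sets $t$. So a fraction at most $(m^2/n)^j$ of the pairs $(s,t)$ have $|s\cap t|\geq j$. Expand the square, and bound the terms from these pairs by $V$, using the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.2.** We work under the joint law of the data and the weights. It is enough to show that the remainders are $o_P(1)$ under this law, by Markov's inequality and the identity $E\,P_B[A]=P[A]$.

Translate the parameter so that $a_*=0$. Write $g(z)=g(0,z)$, $g_1(z_1)=g_1(0,z_1)$ and $\tau=\xi_nn^{-1/2}$, so that $\tau\to0$. For a kernel $h$, write

$$Eh=Eh(Z_1,\ldots,Z_m),\qquad U_Bh=N^{-1}\sum_sw_sh(Z_s).$$

By (1.3), (A3) and (A5),

$$a^{\mathrm T}Eg\leq Q(a)-Q(0)=\tfrac12\|a\|^2+o(|a|^2)\qquad(a\to0), \tag{A.1}$$

which forces $Eg=0$.

*Step 1: a moment bound.* The weights satisfy

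$$E(w_s-1)^2\leq\xi_n^2,\qquad E(w_s-1)(w_t-1)\leq K\tau^2\quad(s\cap t=\emptyset). \tag{A.2}$$

Let $h$ be a square integrable scalar or vector kernel, and put

$$Y_s=w_sh(Z_s)-Eh=(w_s-1)h(Z_s)+(h(Z_s)-Eh).$$

Then $E|Y_s|^2\leq(\xi_n+1)^2E|h|^2$. For disjoint $s$ and $t$, conditioning on the weights gives

$$EY_s^{\mathrm T}Y_t=E(w_s-1)(w_t-1)\,|Eh|^2\leq K\tau^2E|h|^2.$$

Since $\xi_n^2\geq k$, Lemma A.2 with $j=1$ yields

$$E\big|\tau^{-1}(U_Bh-Eh)\big|^2\leq K_1E|h|^2,\qquad K_1=K+m^2(1+k^{-1/2})^2. \tag{A.3}$$

In particular, $b_n=-\tau^{-1}H^{-1}U_Bg$ is $O_P(1)$.

*Step 2: proof of* (2.5). Fix $x\in\mathbb R^d$, and for $\theta>0$ let

$$D_\theta(z)=\theta^{-1}[f(\theta x,z)-f(0,z)]-x^{\mathrm T}g(z).$$

By (1.3), $0\leq D_\theta(z)\leq x^{\mathrm T}[g(\theta x,z)-g(z)]$, so (A4) makes $D_\theta$ square integrable for small $\theta$. By convexity, $D_\theta$ decreases as $\theta\downarrow0$. Its limit is zero almost surely, because $ED_\theta=\theta\|x\|^2/2+o(\theta)$ by (A.1). Dominated convergence now gives $ED_\theta^2\to0$. Taking $h=D_\tau$ in (A.3), we obtain

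$$\tau^{-1}U_BD_\tau=\tfrac12\|x\|^2+o_P(1).$$

Consequently, for each fixed $x$,

$$\begin{aligned}
F_n(x)&:=\tau^{-2}[Q_{nB}(\tau x)-Q_{nB}(0)]+\tfrac12\|b_n\|^2\\
&=\tau^{-1}U_BD_\tau-x^{\mathrm T}Hb_n+\tfrac12\|b_n\|^2=\tfrac12\|x-b_n\|^2+o_P(1).
\end{aligned}$$

The function $F_n$ is convex because $w_s\geq0$, and $\tau^{-1}a_{nB}$ minimizes it. By Lemma A.1,

$$\tau^{-1}a_{nB}=-\tau^{-1}H^{-1}N^{-1}\sum_sw_sg(Z_s)+o_P(1). \tag{A.4}$$

So far we have used only that the weights are non-negative, independent of the data and satisfy (A.2). The constant weights $w_s\equiv1$ have these properties, with the same numbers $\xi_n$ and $\tau$. Hence (A.4) also holds with $a_n$ in place of $a_{nB}$ and $1$ in place of $w_s$. Subtracting the two versions gives (2.5), since $\tau^{-1}(w_s-1)=n^{1/2}W_s$. (With constant weights and the number $\xi_n$ replaced by $1$, (A.4) is Theorem 1.1.)

*Step 3: proof of* (2.6). Let $f$ be symmetric. Since $D_\theta\to0$ almost surely, each coordinate of $g$ is almost surely a limit of difference quotients of $f$. Thus $g$ agrees almost surely with a symmetric kernel, and

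$$h(Z_s)=g(Z_s)-\sum_{i\in s}g_1(Z_i)$$

satisfies $E[h(Z_s)\mid Z_i]=0$ for every $i$.

If $|s\cap t|\leq1$, then $h(Z_s)$ and $h(Z_t)$ are independent and centered given their common observation, if there is one. So Lemma A.2 applies to $Y_s=W_sh(Z_s)$ with $j=2$, $\rho=0$ and $V=E|h|^2$. Using $\binom{n-1}{m-1}/N=m/n$, we get

$$E\Big|n^{1/2}S_{nB}-mn^{-1/2}\sum_{i=1}^nf_i\,g_1(Z_i)\Big|^2=n\,E\Big|N^{-1}\sum_sW_sh(Z_s)\Big|^2\leq\frac{m^4E|h|^2}{n}\to0.$$

Together with (2.5), this proves (2.6). □

**Proof of Theorem 2.1.** For $m=1$ and weights of mean one, $\xi_n=\sigma_n$ and $EW_iW_j=\operatorname{corr}(w_i,w_j)$. Thus (2.1) gives (2.3) and (2.4), and (2.5) is (2.2). □
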